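# Robust Planning with State-Dependent Uncertainties: A Short Proof and an Exact Convex Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear planning problems whose scalar uncertain inputs are tied to the realized state by indefinite quadratic inequalities. Spada and Açıkmeşe proved that a finite max–min condition on dual vertices guarantees robust constraint satisfaction. They reach this guarantee through Farkas' lemma, strong duality and vertex optimality for linear programs. We prove it in a few lines without these tools. One elementary lemma then recovers their full duality statement and adds the converse: under their assumption, the max–min condition is also necessary, and it is equivalent to a system of linear inequalities. The planning problem is therefore convex.

## I. Introduction

Robust planning seeks one control sequence that keeps a system within its constraints for every admissible uncertainty. When the admissible inputs depend on the state actually reached, the uncertainty set moves with the decision. Duality is the standard route to finite constraints for a fixed set [2], and it has been extended to decision-dependent polyhedra [3]. Spada and Açıkmeşe [1] treat the nonconvex sets defined by rank-2 indefinite multipliers. They split the set into polyhedra, establish dual feasibility on each by Farkas' lemma, apply strong duality, and pass to vertices by linear programming optimality. The outcome is a sufficient max–min condition [1, Thm. 3.5], which they handle with a two-step heuristic. We know of no other proof of their theorem.

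Two older lines of work are close to ours. In interval analysis, Rohn [4] showed that the convex hull of the solutions of a regular $n\times n$ interval system is generated by at most $2^n$ extremal solutions. Our condition (L) below is of this type. In complementarity theory, the complementary cones of a P-matrix cover the whole space [5], [6], [7]. This is, up to a change of basis, the case $\mathcal Z=\{0\}$ of our Lemma 3.2. Our proof of that lemma adapts the classical nearest-point proof of Farkas' lemma (see [8]) to a union of cones. A related argument for alternating projections and P-matrices appears in [9]. None of these results is used in the proofs.

In this paper, we first observe that the theorem of [1] needs only the feasibility of the vertices and the one-line inequality of weak duality, which also appears in [1, Eq. (26)]. This gives the complete proof in Sec. III-A. The heavier tools in [1] additionally show that the dual problems are feasible and exact. In Sec. III-B we recover these facts by a nearest-point argument, which also proves the converse of the theorem.

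Sec. II sets up the problem and Sec. III contains the proofs. Sec. IV gives examples and Sec. V concludes.

### A. Notation

We write $\mathcal I^n=\{1,\dots,n\}$, $e_i$ for the $i$-th unit vector, and $\mathbb I_n$ for the identity matrix. Vector inequalities hold componentwise. A minimum or infimum over the empty set is $+\infty$. A *vertex* of a polyhedron is a point of it that is uniquely determined by the constraints active there.

## II. Problem statement

Consider the system

$$
x_{k+1}=A_kx_k+B_{u,k}u_k+B_{p,k}p_k,\qquad q_k=C_kx_k+D_{u,k}u_k+D_{p,k}p_k
$$

over a finite horizon. Stacking the states, controls, uncertain inputs and measurements gives

$$
\mathbf x=\mathbf Ax_0+\mathbf B_u\mathbf u+\mathbf B_p\mathbf p,\qquad
\mathbf q=\mathbf Cx_0+\mathbf D_u\mathbf u+\mathbf D_p\mathbf p. \tag{1}
$$

Here $\mathbf p,\mathbf q\in\mathbb R^n$, where $n$ is the total number of scalar channels ($N_c$ in [1]). Our arguments hold for arbitrary matrices in (1).

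Channel $i$ has a symmetric indefinite multiplier $M_i\in\mathbb R^{2\times2}$. With $z_i=[e_i^\top\mathbf q,\ e_i^\top\mathbf p]^\top$, the admissible inputs form the set

$$
\mathcal P=\mathcal P(x_0,\mathbf u):=\{\mathbf p\mid z_i^\top M_iz_i\ge0,\ i\in\mathcal I^n\}.
$$

Let $\mathcal L$ be a convex cost and $\mathcal W$ a polytope of decisions.

> **Problem 1.** Minimize $\mathcal L(\mathbf u,\beta)$ over $(x_0,\mathbf u,\beta)\in\mathcal W$, subject to $\alpha\mathbf x\le\beta$ for all $\mathbf p\in\mathcal P(x_0,\mathbf u)$.

The rows of $\alpha$ can be treated separately, so we take $\alpha$ to be a single row. Set

$$
f:=\mathbf B_p^\top\alpha^\top,\qquad \tilde\beta:=\beta-\alpha(\mathbf Ax_0+\mathbf B_u\mathbf u).
$$

The robust constraint becomes

$$
f^\top\mathbf p\le\tilde\beta\qquad\text{for all }\mathbf p\in\mathcal P. \tag{R}
$$

## III. Finite reformulation via sign patterns

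An indefinite form in two variables is a difference of two squares. Hence $z^\top M_iz=(g_i^\top z)(h_i^\top z)$ for linearly independent $g_i=[g_{i,q},g_{i,p}]^\top$ and $h_i=[h_{i,q},h_{i,p}]^\top$. This is the outer factorization of [1].

By (1), the $2n$ numbers $g_i^\top z_i,\ h_i^\top z_i$ stack into a vector $\zeta+G\mathbf p$, with $\zeta$ linear in $(x_0,\mathbf u)$. The two rows of $G$ for channel $i$ are $a_i^\top$ and $b_i^\top$, where

$$
a_i=g_{i,q}\mathbf D_p^\top e_i+g_{i,p}e_i,\qquad b_i=h_{i,q}\mathbf D_p^\top e_i+h_{i,p}e_i .
$$

Independence of $g_i$ and $h_i$ gives

$$
e_i\in\operatorname{span}\{a_i,b_i\},\qquad i\in\mathcal I^n, \tag{2}
$$

so $G$ has rank $n$.

Let $\mathcal S$ be the set of matrices $S=\operatorname{diag}(\sigma_1\mathbb I_2,\dots,\sigma_n\mathbb I_2)$ with $\sigma_i=\pm1$. Two numbers have a nonnegative product exactly when both are nonnegative or both are nonpositive. Thus

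$$
\mathbf p\in\mathcal P\iff S(\zeta+G\mathbf p)\ge0\ \text{ for some }S\in\mathcal S. \tag{3}
$$

### A. Sufficiency of the max–min condition

We recall the objects in the statement of [1]. Let $\bar\gamma$ solve $G^\top\bar\gamma=-f$, for instance $\bar\gamma=-(G^\top)^\dagger f$. Let the columns of $\mathbf N$ be a basis of $\ker G^\top$. Then $\gamma(v):=\bar\gamma+\mathbf Nv$ parametrizes the solutions of $G^\top\gamma=-f$ bijectively. Define

$$
\mathcal V_S:=\{v\mid S\gamma(v)\ge0\},\qquad \xi:=\mathbf N^\top\zeta,\qquad \eta:=\tilde\beta-\zeta^\top\bar\gamma .
$$

By these definitions,

$$
\eta-\xi^\top v=\tilde\beta-\zeta^\top\gamma(v). \tag{4}
$$

The dual condition of [1, Lemma 3.3] is

$$
\max_{S\in\mathcal S}\ \inf\{\mu^\top S\zeta\mid \mu\ge0,\ f+(SG)^\top\mu=0\}\le\tilde\beta, \tag{D}
$$

and the max–min condition of [1, Thm. 3.5] is

$$
\max_{S\in\mathcal S}\ \min\{\xi^\top v\mid v\text{ a vertex of }\mathcal V_S\}\le\eta. \tag{V}
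$$

The first implication below is the main theorem of [1]. The second is the robustness guarantee drawn from it.

**Theorem 3.1.** *(V) implies (D), and (D) implies (R).*

*Proof.* Assume (V) and fix $S$. There is $v\in\mathcal V_S$ with $\xi^\top v\le\eta$. Since $S^2=\mathbb I_{2n}$, the vector $\mu=S\gamma(v)$ is feasible in (D). Its cost is $\zeta^\top\gamma(v)$, which is at most $\tilde\beta$ by (4). This proves (D).

Assume (D), let $\mathbf p\in\mathcal P$, and take $S$ as in (3). Every $\mu$ feasible for this $S$ satisfies

$$
0\le\mu^\top S(\zeta+G\mathbf p)=\mu^\top S\zeta-f^\top\mathbf p .
$$

Taking the infimum over $\mu$ gives $f^\top\mathbf p\le\tilde\beta$. ∎

The proof needs no distinction between empty and nonempty branches, or between finite and infinite dual values. It does not depend on anything that follows.

### B. Necessity and reduction to linear constraints

Define the cone

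$$
\mathcal Z:=\{d\in\mathbb R^n\mid (a_i^\top d)(b_i^\top d)\ge0,\ i\in\mathcal I^n\}. \tag{5}
$$

**Assumption 3.1.** $f^\top d=0$ for all $d\in\mathcal Z$.

This restates Assumption 3.1 of [1], which requires $f^\top d\le0$ at the vertices of each polytope $\{d\mid SGd\ge0,\ \|d\|_1\le1\}$. By taking convex combinations and scaling, that requirement is equivalent to $f^\top d\le0$ on $\mathcal Z$. Since $\mathcal Z=-\mathcal Z$, the inequality is an equality.

A *selection* $\tau$ chooses one member $r_i$ of each pair $(a_i,b_i)$, so there are $2^n$ selections. We call $\tau$ *basic* if $r_1,\dots,r_n$ is a basis of $\mathbb R^n$. At least one selection is basic: by (2) and multilinearity, $\det[e_1\cdots e_n]=1$ is a linear combination of the determinants of the selections.

For basic $\tau$, let $\mathbf p_\tau$ be the unique input at which the $n$ selected entries of $\zeta+G\mathbf p$ vanish. It is linear in $(x_0,\mathbf u)$. It lies in $\mathcal P$, because one factor vanishes in every channel. So (R) implies the linear inequalities

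$$
f^\top\mathbf p_\tau\le\tilde\beta\qquad\text{for every basic }\tau. \tag{L}
$$

The next lemma leads from (L) back to (V).

**Lemma 3.2.** *Let $(a_i,b_i)$, $i\in\mathcal I^n$, be any pairs of vectors in $\mathbb R^n$ that admit a basic selection. Let $w$ be orthogonal to the cone $\mathcal Z$ in (5). Then $w$ has nonnegative coordinates in some basic selection.*

*Proof.* We use induction on the number of nonbasic selections.

*1) All selections are basic.* The cone generated by a basis is closed. So the union of the $2^n$ cones has a point $y=\sum_i\lambda_ir_i$, $\lambda\ge0$, nearest to $w$. Put $d=w-y$.

- If $\lambda_i>0$, then $y+tr_i$ stays in the union for small $|t|$. Hence $r_i^\top d=0$.
- If $\lambda_i=0$, then $y+ta_i$ and $y+tb_i$ stay in the union for $t\ge0$. Hence $a_i^\top d\le0$ and $b_i^\top d\le0$.

It follows that $d\in\mathcal Z$ and $y^\top d=0$. Therefore $\|d\|_2^2=w^\top d-y^\top d=0$, and $w=y$.

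*2) Some selection is nonbasic.* Changing one choice at a time, we find a basic and a nonbasic selection that differ at a single index $i$. By symmetry, suppose the nonbasic one uses $a_i$.

Replace $a_i$ by $a_i-\varepsilon b_i$, with $\varepsilon>0$. This makes that selection basic, and for small $\varepsilon$ every basic selection stays basic. The $i$-th product in (5) decreases by $\varepsilon(b_i^\top d)^2$, so $\mathcal Z$ can only shrink. By induction, $w$ has nonnegative coordinates in a basic selection of the perturbed pairs. There are finitely many selections, so one of them serves along a sequence $\varepsilon\downarrow0$.

If this selection is basic at $\varepsilon=0$, the coordinates converge and we are done. Otherwise it uses $a_i-\varepsilon b_i$, and its other $n-1$ vectors span a hyperplane $H$ that contains $a_i$ but not $b_i$. A normal to $H$ is orthogonal to one member of every original pair, so it lies in the original $\mathcal Z$. Thus $w\in H$, and the coordinate of $w$ on $a_i-\varepsilon b_i$ is zero. Replacing this vector by $b_i$ gives a basic selection of the original pairs with the same coordinates. ∎

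**Theorem 3.3.** *Under Assumption 3.1, every $\mathcal V_S$ has a vertex, and (V), (D), (R) and (L) are equivalent.*

*Proof.* Fix $S$, with signs $\sigma_i$. The pairs $(\sigma_ia_i,\sigma_ib_i)$ have the same cone $\mathcal Z$ and the same basic selections as the pairs $(a_i,b_i)$. Apply Lemma 3.2 to them with $w=-f$. We obtain a basic $\tau$ and a vector $\gamma\in\mathbb R^{2n}$, zero outside the selected entries, such that

$$
S\gamma\ge0,\qquad G^\top\gamma=-f .
$$

Hence $\gamma=\gamma(v_S)$ for some $v_S\in\mathcal V_S$.

The $n$ unselected entries give active constraints at $v_S$. Because the selected rows of $G$ are independent, these constraints determine $\gamma$, and with it $v_S$. So $v_S$ is a vertex.

The vectors $\gamma$ and $\zeta+G\mathbf p_\tau$ have disjoint supports. Thus $0=\gamma^\top(\zeta+G\mathbf p_\tau)=\zeta^\top\gamma-f^\top\mathbf p_\tau$, and (4) becomes

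$$
\eta-\xi^\top v_S=\tilde\beta-f^\top\mathbf p_\tau . \tag{6}
$$

As $S$ was arbitrary, (L) implies (V). We have already shown (V) ⇒ (D) ⇒ (R) ⇒ (L). ∎

The equivalence of (R) and (D) is [1, Lemma 3.3]. The necessity of (V) and the description (L) are not in [1].

### C. Resulting convex problem

Suppose Assumption 3.1 holds for every row of $\alpha$. By Theorem 3.3, both Problem 1 and the max–min problem of [1] have the same feasible set as the following convex problem.

> **Problem 2.** Minimize $\mathcal L(\mathbf u,\beta)$ over $(x_0,\mathbf u,\beta)\in\mathcal W$, subject to
> $$\alpha\big(\mathbf Ax_0+\mathbf B_u\mathbf u+\mathbf B_p\,\mathbf p_\tau(x_0,\mathbf u)\big)\le\beta\qquad\text{for every basic }\tau .$$

Each row of $\alpha$ contributes at most $2^n$ linear inequalities. Building them takes one $n\times n$ matrix inversion per basic selection.

**Remark 3.4.** The vertices $v_S$ in Theorem 3.3 do not depend on $(x_0,\mathbf u,\beta)$. By (6), the inequalities $\xi^\top v_S\le\eta$, $S\in\mathcal S$, follow from (L), and they imply (V). The second step of the heuristic in [1] is therefore exact when it uses these vertices, and the first step can be omitted.

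## IV. Examples

*A two-step system.* Let $x_0=0$ and, for $k=0,1$,

$$
x_{k+1}=-2x_k+p_k,\qquad q_k=x_k+u_k,\qquad |p_k|\le|q_k|,
$$

with the constraint $x_2\le\beta$. Take $g_i=[1,1]^\top$ and $h_i=[1,-1]^\top$. Then $f=[-2,1]^\top$, $\zeta=[u_0,u_0,u_1,u_1]^\top$ and $\mathcal Z=\{0\}$. The solutions of $G^\top\gamma=-f$ are $\gamma=[s,\ s+2t-1,\ t,\ t+1]^\top$.

| Signs $\sigma$ | Vertices $(s,t)$ | Values of $\zeta^\top\gamma$ |
|---|---|---|
| $(+,+)$ | $(1,0)$ and $(0,\tfrac12)$ | $u_0+u_1$ and $2u_1$ |
| $(-,+)$ | $(0,0)$ and $(0,\tfrac12)$ | $-u_0+u_1$ and $2u_1$ |
| $(+,-)$ | $(3,-1)$ | $3u_0-u_1$ |
| $(-,-)$ | $(0,-1)$ | $-3u_0-u_1$ |

Conditions (V) and (L) read, respectively,

$$
\max\big\{\min\{|u_0|+u_1,\ 2u_1\},\ 3|u_0|-u_1\big\}\le\beta,
$$

$$
\max\{|u_0|+u_1,\ 3|u_0|-u_1\}\le\beta .
$$

They agree. The term $2u_1$ lowers the minimum only when $u_1<|u_0|$, and then $3|u_0|-u_1$ attains both maxima.

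*The rendezvous problem of [1].* This problem has six channels, with multipliers of the form $\operatorname{diag}(\kappa_i^2,-1)$, $\kappa_i>0$, and $\mathbf D_p$ is strictly lower triangular. A vector $d\in\mathcal Z$ satisfies $|d_i|\le\kappa_i|(\mathbf D_pd)_i|$, so $d=0$ by forward substitution. Assumption 3.1 therefore holds. All 64 selections are basic, since a vector orthogonal to a selection lies in $\mathcal Z$. With four terminal constraints, the problem is exactly a convex quadratic program with 256 linear inequalities besides those of $\mathcal W$. We have not run timing experiments.

## V. Conclusion

We have proved the max–min theorem of [1], with its robustness guarantee, from one substitution and one sign inequality. A nearest-point lemma recovers the accompanying duality statement and shows that the max–min condition is exact. Under the assumption of [1], the robust planning problem is a single convex program, although the number of its constraints can still be exponential in the number of channels.
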